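\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\cO{\mathcal O}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tab}}}

\begin{document}
\title{Additive Oracle Complexity for Arbitrarily Nested Finite Sums of Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Additive Complexity for Nested Finite Sums}
\institute{}
\maketitle

\begin{abstract}
Variance reduction solves a strongly monotone average of $n$ cocoercive operators at a cost in which $n$ and the condition number $\kappa$ are added rather than multiplied. We show that this remains true under arbitrary nesting. Let $T$ be built from $N$ nonexpansive maps of Euclidean space by compositions and uniform averages. Let $W$ be the expected number of maps left when every average is replaced by one random term. If $I-T$ is $1/\kappa$-strongly monotone, or only satisfies the corresponding error bound, our method finds a fixed point to relative root-mean-square accuracy $\varepsilon$ with $\cO((N+W\kappa)\log(2\kappa/\varepsilon))$ expected calls to the maps. The constant is absolute, so it does not depend on the depth. Non-uniform averages cost at most a factor $\cO(\log 2\kappa)$ on the term $N$. For every pattern of nesting and $\kappa\ge2$, we prove a lower bound $\Omega(N+W\kappa\log(1/\varepsilon))$ for randomized algorithms in unrestricted dimension. Our estimator of $T$ is biased. We also give expressions with $W=\cO(\log N)$ for which every unbiased estimator of bounded variance needs $\Omega(N^{0.32})$ calls.
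\end{abstract}

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{eq:VI}
F(z^*)=0,\qquad F=I-T,
\end{equation}
where $T:\R^d\to\R^d$ is nonexpansive. Up to scaling, this is the general unconstrained cocoercive variational inequality. Indeed, an operator $G$ satisfies $\|G(x)-G(y)\|^2\le\ell\la G(x)-G(y),x-y\ra$ if and only if $I-\frac2\ell G$ is nonexpansive.

Beznosikov and Gasnikov \cite{source} studied a $\mu$-strongly monotone average of $n$ operators, each of them $\ell$-cocoercive. They proved that SARAH \cite{sarah} needs $\cO((n+\kappa)\log\frac1\varepsilon)$ oracle calls, where $\kappa=\ell/\mu$. The plain fixed-point iteration has $n\kappa$ in place of $n+\kappa$. Their Lemma~2 shows where the gain comes from: the variance created by sampling is paid for by the decrease of a squared norm.

That argument uses no objective function. It only uses the way nonexpansive maps behave under averaging. But nonexpansive maps are also closed under composition, and many operators of interest alternate the two operations. Examples are string-averaging projection schemes \cite{censor,reich} and the operators behind local methods in federated learning \cite{local}. The simplest nested case is
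\begin{equation}\label{eq:two}
T(z)=\frac1n\sum_{i=1}^n A_i\Big(\frac1m\sum_{j=1}^m B_{ij}(z)\Big).
\end{equation}
SARAH applied to the outer sum costs $nm+m\kappa$ calls per epoch, because it evaluates the inner sums in full. Sampling the inner sums as well produces a bias, since the $A_i$ are nonlinear and possibly nonsmooth. Each further level adds another source of bias. We ask whether additive complexity is special to a single average, or holds for everything that averages and compositions can build.

We prove that it holds in general. An expression has a \emph{size} $N$, the number of maps in it. It also has a \emph{path length} $W$, the expected number of maps left when each average is replaced by one random term. For \eqref{eq:two}, $N=nm+n$ and $W=2$. Suppose that all the maps are nonexpansive and that $F$ satisfies an error bound with constant $\kappa$, as it does when it is $1/\kappa$-strongly monotone. Our results are as follows.
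\begin{itemize}
\item For uniform averages nested to any depth, $\cO((N+W\kappa)\log\frac{2\kappa}{\varepsilon})$ expected calls suffice, with an absolute constant. For arbitrary weights and nesting depth $D$, the term $N$ is multiplied by $\min\{D,\log 2\kappa\}$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).
\item For every shape of expression, every randomized algorithm needs $\Omega(N+W\kappa\log\frac1\varepsilon)$ calls in high dimension, provided $\kappa\ge2$ and $\varepsilon\le\frac12$ (Theorem~\ref{th:lower}). Thus $N$, $W$ and $\kappa$ determine the complexity up to logarithmic factors.
\item There are expressions with $W=\cO(\log N)$ for which any unbiased estimator of $T(z)-T(z')$ with variance $\cO(\|z-z'\|^2)$ costs $\Omega(N^{0.32})$ calls, even after a full evaluation at $z'$ (Theorem~\ref{th:est}). So the first result cannot be obtained by supplying SARAH or SVRG with such an estimator.
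\end{itemize}

Variance reduction for a single average of operators is well developed. The bound $n+\kappa$ is also known for methods of SVRG and SAGA type \cite{davis,sgda}. Residual guarantees without strong monotonicity are given in \cite{cai,zhou}. Block updates for one map composed with one average are studied in \cite{cg}. Nested sums have mostly been treated in smooth minimization, where the gradient is computed by the chain rule \cite{lian,zx,fcco}. Multilevel Monte Carlo removes the bias of nested sampling at a fixed depth \cite{blanchet,syed}, and \cite{blanchet} combines it with SVRG. These works have different assumptions from ours. We know of no earlier additive bound even for \eqref{eq:two}.

Several ingredients of our method are known. It keeps tables of control variates \cite{saga}, refreshes them at random times \cite{hofmann}, and moves them by damped steps \cite{diana}. The error of a control variate cancels against its update much as in ProxSkip \cite{proxskip}. The outer loop is the proximal point method \cite{rock}. The principle that energy inequalities survive interconnection is due to Willems \cite{willems}; see \cite{hu} for dissipativity in variance reduction. The new step is a sampled average that satisfies an exact energy identity whatever the bias of its inputs. We combine it with sampling rates whose overhead stays bounded over all levels.

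\section{Problem setup and assumptions}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $[n]=\{1,\dots,n\}$. An \emph{expression} is a finite rooted tree. Each node $v$ defines a map $T_v:\R^d\to\R^d$ and has one of three types:
\begin{itemize}
\item a \emph{leaf}, for which $T_v$ is available through an oracle;
\item a \emph{composition} with children $v_1,v_2$, for which $T_v=T_{v_2}\circ T_{v_1}$;
\item an \emph{average} with children $v_1,\dots,v_{n_v}$, $n_v\ge2$, for which $T_v=\sum_i w_{v,i}T_{v_i}$ with positive weights that sum to one.
\end{itemize}
An average is \emph{uniform} if $w_{v,i}=1/n_v$ for all $i$. The map at the root is $T$. The tree and its weights form the \emph{shape} of the expression, which is known to the algorithm. One oracle call evaluates one leaf at one point. A map that occurs several times counts as several leaves.

Let $p_v$ be the product of the weights on the path from the root to $v$, and let $\cL$ be the set of leaves. Then
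\[
N=|\cL|,\qquad W=\sum_{v\in\cL}p_v .
\]
The depth $D$ is the largest number of averages on a path from the root to a leaf. We put $D=1$ if there are no averages.

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{assumption}[Nonexpansiveness]\label{as:ne}
For every leaf $v$ and all $x,y\in\R^d$,
\[
\|T_v(x)-T_v(y)\|\le\|x-y\|.
\]
\end{assumption}
It follows that every $T_v$ is nonexpansive and that $F$ is monotone and $2$-Lipschitz. No differentiability is required.

\begin{assumption}[Error bound]\label{as:eb}
The solution set $Z^*$ of \eqref{eq:VI} is nonempty. For some $\kappa\ge1$ and all $z\in\R^d$,
\[
\dist(z):=\min_{z^*\in Z^*}\|z-z^*\|\le\kappa\|F(z)\|.
\]
\end{assumption}
This holds if $F$ is $1/\kappa$-strongly monotone, and in particular if $T$ is a $(1-1/\kappa)$-contraction. The setting of \cite{source} is $T=\frac1n\sum_i(I-\frac1\ell G_i)$, with $N=n$, $W=1$ and $\kappa=\ell/\mu$.

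\section{Main part}

Every average $v$ stores a table of vectors $h_{v,1},\dots,h_{v,n_v}$ with $\sum_iw_{v,i}h_{v,i}=0$. These are fewer than $2N$ vectors in total. We measure the collection $h$ of all tables by
\[
\tn{h}^2=\sum_{v\text{ average}}p_v\sum_{i}w_{v,i}\|h_{v,i}\|^2 .
\]
For $u\in\R^d$, let $u_v$ be the input that node $v$ receives in the exact evaluation of $T(u)$. The \emph{exact tables at $u$} are
\[
h^u_{v,i}=T_{v_i}(u_v)-T_v(u_v).
\]
They can be computed with one call to each leaf.

The method has a time scale $M\ge17$. An average $v$ samples a second child with probability $q_v$ and refreshes its table with probability $r_v$. We use
\begin{align}
q_v&=\min\big\{1,(Mp_v/n_v)^{-1/2}\big\},&\Lambda&=1&&\text{if all averages are uniform},\label{eq:U}\\
q_v&=1/\Lambda,&\Lambda&=\min\{D,\ln M\}&&\text{otherwise}.\label{eq:G}
\end{align}
In both cases we set
\begin{equation}\label{eq:r}
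r_v=\frac{2}{Mq_v}.
\end{equation}
Then $q_v,r_v\in(0,1]$, and $r_v$ does not increase along any path away from the root.

\begin{algorithm}[H]
\caption{Variance reduction for nested finite sums}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} time scale $M$, numbers of iterations $K,S$.
\State \textbf{Initialization:} choose $\tilde z^0\in\R^d$ and set $h=h^{\tilde z^0}$.
\For{$s=0,\dots,S-1$}
\State $z^0=\tilde z^s$
\For{$k=0,\dots,K-1$}
\State draw $\xi$ uniformly from $[0,1]$
\State $z^{k+1}=\frac1M\tilde z^s+(1-\frac1M)\,\textsc{Eval}(\mathrm{root},z^k,\xi)$
\EndFor
\State $\tilde z^{s+1}=z^K$
\EndFor
\Statex
\Function{Eval}{$v,x,\xi$}
\State \textbf{if} $v$ is a leaf, \textbf{return} $T_v(x)$
\State \textbf{if} $v$ is a composition, \textbf{return} $\textsc{Eval}(v_2,\textsc{Eval}(v_1,x,\xi),\xi)$
\State draw $i\sim w_v$
\State with probability $q_v$ draw $j\sim w_v$ independently; otherwise set $j=i$
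\State set $B=[n_v]$ if $\xi\le r_v$, and $B=\{i,j\}$ otherwise
\State $y_b=\textsc{Eval}(v_b,x,\xi)$ for each $b\in B$
\State $y=\frac12(y_i-h_{v,i})+\frac12(y_j-h_{v,j})$
\If{$\xi\le r_v$}
\State $h_{v,b}\gets h_{v,b}+\frac{q_v}{2}\big(y_b-\sum_cw_{v,c}y_c-h_{v,b}\big)$ for each $b\in[n_v]$
\EndIf
\State \textbf{return} $y$
\EndFunction
\end{algorithmic}
\end{algorithm}

All draws are independent, and the update preserves $\sum_iw_{v,i}h_{v,i}=0$. Note that an average returns the sampled value even when it has evaluated all its children. This makes the values passed through the tree independent of $\xi$, which the proof needs.

In general the output of \textsc{Eval} is a biased estimate of $T(z)$. The first lemma shows that it is nevertheless nonexpansive in mean square, once the energy stored in the tables is counted.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as:ne} hold. Fix $z,u\in\R^d$ and the current tables $h$. Let $y=\textsc{Eval}(\mathrm{root},z,\xi)$, and let $h^+$ be the tables after this call. Then
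\[
\EE\big[\|y-T(u)\|^2+M\tn{h^+-h^u}^2\big]\le\|z-u\|^2+(M-1)\tn{h-h^u}^2 .
\]
\end{lemma}
\begin{proof}
Draw the pairs $(i,j)$ of all averages in advance. Together with the old tables, they define an input $x_v$ and an output $y_v$ for every node, whether it is visited or not. These values do not depend on $\xi$. A node is visited at most once, and it changes its table only after computing its output. Hence the algorithm computes exactly these values at the nodes that it visits.

If $\xi\le r_v$, then $\xi\le r_{v'}$ for every average $v'$ above $v$, so $v$ is visited. Therefore the table of $v$ is updated if and only if $\xi\le r_v$.

Fix an average $v$, and drop the index $v$ from $w,q,r,h$. Condition on the outputs $y_1,\dots,y_n$ of its children. They are independent of $\xi$ and of the pair $(i,j)$ drawn at $v$. A bar will denote the $w$-weighted mean. Put
\[
a_b=y_b-T_{v_b}(u_v),\qquad e_b=h_b-h^u_b,\qquad g_b=y_b-\bar y-h_b .
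\]
Then $\bar g=0$ and $g_b+e_b=a_b-\bar a$. The error of the output is
\[
y_v-T_v(u_v)=\bar a+\tfrac12(g_i+g_j).
\]
The indices coincide with probability $1-q$ and are drawn independently otherwise. So
\begin{equation}\label{eq:out}
\EE\|y_v-T_v(u_v)\|^2=\|\bar a\|^2+\Big(1-\frac q2\Big)\sum_bw_b\|g_b\|^2 .
\end{equation}
The new table error $e_b^+$ equals $e_b+\frac q2g_b$ with probability $r$, and $e_b$ otherwise. By \eqref{eq:r},
\begin{equation}\label{eq:tab}
M\sum_bw_b\big(\EE\|e_b^+\|^2-\|e_b\|^2\big)=\sum_bw_b\Big(2\la e_b,g_b\ra+\frac q2\|g_b\|^2\Big).
\end{equation}
The right-hand sides of \eqref{eq:out} and \eqref{eq:tab} add up to
\begin{equation}\label{eq:sum}
\|\bar a\|^2+\sum_bw_b\big(\|a_b-\bar a\|^2-\|e_b\|^2\big)=\sum_bw_b\|a_b\|^2-\sum_bw_b\|e_b\|^2 .
\end{equation}

Now take full expectations. For every node define
\[
X_v=p_v\EE\|x_v-u_v\|^2,\qquad Y_v=p_v\EE\|y_v-T_v(u_v)\|^2 .
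\]
For every average define
\[
\Delta_v=p_v\sum_bw_b\big(M\EE\|e_b^+\|^2-(M-1)\|e_b\|^2\big).
\]
At an average, \eqref{eq:out}--\eqref{eq:sum} give the identity $Y_v+\Delta_v=\sum_bY_{v_b}$. Also $X_v=\sum_bX_{v_b}$, because all children have the same input. At a composition, $X_v=X_{v_1}$, $Y_{v_1}=X_{v_2}$ and $Y_{v_2}=Y_v$. At a leaf, $Y_v\le X_v$ by Assumption~\ref{as:ne}. By induction on the tree,
\[
Y_v+\sum_{v'}\Delta_{v'}\le X_v,
\]
where $v'$ runs over the averages in the subtree rooted at $v$. At the root this is the claim.
\qed
\end{proof}

The second lemma bounds how far the exact tables move. It lets us keep the tables from one epoch to the next.

\begin{lemma}\label{lem:tables}
Let Assumption~\ref{as:ne} hold. For all $u,u'\in\R^d$,
\[
\tn{h^u-h^{u'}}^2\le\|u-u'\|^2-\|T(u)-T(u')\|^2\le2\la F(u)-F(u'),u-u'\ra .
\]
\end{lemma}
\begin{proof}
At an average $v$ put $a_b=T_{v_b}(u_v)-T_{v_b}(u'_v)$. Then $h^u_{v,b}-h^{u'}_{v,b}=a_b-\bar a$, and
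\[
\|\bar a\|^2+\sum_bw_{v,b}\|a_b-\bar a\|^2=\sum_bw_{v,b}\|a_b\|^2 .
\]
So the induction that ends the previous proof applies to
\begin{gather*}
X_v=p_v\|u_v-u_v'\|^2,\qquad Y_v=p_v\|T_v(u_v)-T_v(u'_v)\|^2,\\
\Delta_v=p_v\sum_bw_{v,b}\|a_b-\bar a\|^2 .
\end{gather*}
This gives the first inequality. For the second, substitute $T=I-F$ and expand the square.
\qed
\end{proof}

The third lemma bounds the cost of one iteration. Sampling two children at every average could multiply the cost by $2^D$. Rule \eqref{eq:U} avoids this by making the probabilities $q_v$ summable along the relevant part of each path.

\begin{lemma}\label{lem:cost}
In one iteration, a leaf $v$ is called with probability $\cO(p_v+\Lambda/M)$. The constant is absolute.
\end{lemma}
\begin{proof}
If there is no average above $v$, then $p_v=1$ and there is nothing to prove. Otherwise, number the averages above $v$ from the root as $1,\dots,t$, with parameters $q_j,r_j$. Let $\omega_j$ be the weight of the child of average $j$ that leads to $v$. This child is sampled with probability
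\[
\sigma_j=\omega_j\big(1+q_j(1-\omega_j)\big).
\]
These events are independent of each other and of $\xi$. The leaf is called only if, for each $j$, either that child is sampled or $\xi\le r_j$.

\emph{Rule \eqref{eq:U}.} Put $\pi_0=r_0=1$ and $\pi_j=\omega_1\cdots\omega_j$. Then $\pi_j\le\pi_{j-1}/2$ and $q_j=\min\{1,(M\pi_j)^{-1/2}\}$. Consequently
\begin{equation}\label{eq:geo}
\sum_{j\ge1:\ \pi_j\ge1/M}q_j\le\sum_{i\ge0}2^{-i/2}<4 .
\end{equation}
Let $m$ be the first index with $\pi_m<1/M$, or $m=t$ if there is none. Then $\pi_m\le\max\{p_v,1/M\}$ and $\prod_{j\le m}(1+q_j)\le2e^4$.

Ignore the averages after $m$, and split according to the last $j\in\{0,\dots,m\}$ with $\xi\le r_j$. The probability of a call is at most
\[
\sum_{j=0}^mr_j\prod_{i=j+1}^m\sigma_i\le2e^4\sum_{j=0}^mr_j\frac{\pi_m}{\pi_j}.
\]
If $j\ge1$ and $\pi_j\ge1/M$, then $r_j/\pi_j=2q_j$. If $\pi_m<1/M$, then $r_m=2/M$. By \eqref{eq:geo}, the last sum is at most $9\pi_m+2/M$.

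\emph{Rule \eqref{eq:G}.} Here every $q_j$ equals $q=1/\Lambda$, and the probability is at most $2\Lambda/M+\prod_j\sigma_j$. If $\Lambda=D$, then $\prod_j\sigma_j\le(1+1/D)^Dp_v\le ep_v$. If $\Lambda=\ln M$, we use $1+q(1-\omega)\le1+q\ln(1/\omega)\le\omega^{-q}$. It gives
\[
\prod_j\sigma_j\le p_v^{1-q}\le e\max\{p_v,1/M\}.
\]
\qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:ne} and~\ref{as:eb} hold. Run Algorithm~\ref{alg} with $M=16\kappa+1$ and $K=\lceil7M\rceil$. Then
\[
\EE\big[\dist(\tilde z^S)^2\big]\le20\,\kappa\,2^{-S}\dist(\tilde z^0)^2 .
\]
In each epoch, a leaf $v$ is called $\cO(\Lambda+p_v\kappa)$ times in expectation.
\end{theorem}
\begin{proof}
The bound on calls is Lemma~\ref{lem:cost} multiplied by $K$.

Put $\tau=M-1$. For $a\in\R^d$, let $J(a)$ be the unique fixed point of the contraction $u\mapsto\frac1Ma+(1-\frac1M)T(u)$. Equivalently,
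\begin{equation}\label{eq:J}
J(a)+\tau F(J(a))=a .
\end{equation}
Since $F$ is monotone, both $J$ and $I-J$ are nonexpansive. Since $J$ fixes every point of $Z^*$, we have $\|a-J(a)\|\le\dist(a)$.

\emph{One epoch.} Let $a=\tilde z^s$ and $u=J(a)$. Let $h^k$ be the tables before inner step $k$, and set
\[
\Phi_k=\|z^k-u\|^2+\tau\tn{h^k-h^u}^2 .
\]
If $y$ is the output of \textsc{Eval} at step $k$, then $z^{k+1}-u=(1-\frac1M)(y-T(u))$. Also $\tau=(1-\frac1M)M$. Conditionally on the past, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:inner}
\EE\Phi_{k+1}\le\Big(1-\frac1M\Big)\EE\big[\|y-T(u)\|^2+M\tn{h^{k+1}-h^u}^2\big]\le\Big(1-\frac1M\Big)\Phi_k .
\end{equation}
Write $\Psi_s$ for the value of $\Phi_0$ in epoch $s$. Conditionally on the start of the epoch,
\[
\EE\Phi_K\le e^{-7}\Psi_s\le\Psi_s/1024 .
\]

\emph{Change of anchor.} Let $a'=\tilde z^{s+1}$ and $u'=J(a')$. Put $R=\|a-u\|$, $E=\|a'-u\|$ and $\beta=\kappa/\tau=1/16$. By Assumption~\ref{as:eb} and \eqref{eq:J},
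\[
\|u-J(u)\|\le\dist(u)\le\kappa\|F(u)\|=\beta R .
\]
Nonexpansiveness of $I-J$ and of $J$, applied to the pair $a',u$, yields
\[
\|a'-u'\|\le E+\beta R,\qquad\|u-u'\|\le E+\beta R .
\]
By Lemma~\ref{lem:tables} and \eqref{eq:J},
\[
\tau\tn{h^u-h^{u'}}^2\le2\la a-a',u-u'\ra\le2(R+E)(E+\beta R).
\]
Therefore
\begin{align*}
\Psi_{s+1}&\le(E+\beta R)^2+2\tau\tn{h^K-h^u}^2+4(R+E)(E+\beta R)\\
&\le5\Phi_K+(4+6\beta)\sqrt{\Phi_K\Psi_s}+(4\beta+\beta^2)\Psi_s .
\end{align*}
Take the conditional expectation and apply Jensen's inequality to the square root:
\[
\EE\Psi_{s+1}\le\Big(\frac5{1024}+\frac{35}{256}+\frac{65}{256}\Big)\Psi_s\le\frac12\Psi_s .
\]

\emph{Start and end.} The initial tables are exact at $\tilde z^0$. So Lemma~\ref{lem:tables} gives
\begin{equation}\label{eq:init}
\Psi_0\le M\|\tilde z^0-J(\tilde z^0)\|^2\le M\dist(\tilde z^0)^2 .
\end{equation}
For every $s$ we have $\dist(\tilde z^s)\le R+\dist(u)\le\frac{17}{16}\sqrt{\Psi_s}$. Finally, $(\frac{17}{16})^2M\le20\kappa$.
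\qed
\end{proof}

Summing over the leaves gives the oracle complexity.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:ne} and~\ref{as:eb} hold, and let $\varepsilon\in(0,1)$. If all averages are uniform, Algorithm~\ref{alg} reaches $\EE[\dist(\tilde z^S)^2]\le\varepsilon^2\dist(\tilde z^0)^2$ after
\[
\cO\Big((N+W\kappa)\log\frac{2\kappa}{\varepsilon}\Big)\quad\text{expected oracle calls}.
\]
For arbitrary weights the same holds with $N\min\{D,\log2\kappa\}$ in place of $N$.
\end{corollary}
\begin{proof}
Take $S=\lceil\log_2(20\kappa/\varepsilon^2)\rceil$. Initialization costs $N$ calls. Each epoch costs $\cO(\Lambda N+W\kappa)$ calls in expectation.
\qed
\end{proof}

We have $\dist(z)/\kappa\le\|F(z)\|\le2\dist(z)$. Hence the same complexity holds for relative accuracy in the residual $\|F\|$, the measure used in \cite{source}. Without an error bound, a single long epoch gives a sublinear guarantee.

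\begin{corollary}
Let Assumption~\ref{as:ne} hold and let all averages be uniform. Suppose that $T$ has a fixed point within distance $R_0$ of $\tilde z^0$, and let $0<\varepsilon\le R_0/2$. Then a point $z$ with $\EE\|F(z)\|^2\le\varepsilon^2$ can be found with $\cO((N+WR_0/\varepsilon)\log(R_0/\varepsilon))$ expected calls.
\end{corollary}
\begin{proof}
Take $S=1$, $M=17+3R_0/\varepsilon$ and $K=\lceil3M\ln M\rceil$, and put $u=J(\tilde z^0)$. Inequalities \eqref{eq:inner} and \eqref{eq:init} do not use Assumption~\ref{as:eb}. They give $\EE\|z^K-u\|^2\le R_0^2/M^2$. By \eqref{eq:J}, $\|F(u)\|\le R_0/(M-1)$. Since $F$ is $2$-Lipschitz, $(\EE\|F(z^K)\|^2)^{1/2}\le3R_0/(M-1)\le\varepsilon$. Lemma~\ref{lem:cost} bounds the cost.
\qed
\end{proof}

\section{Lower bounds}

We first show that both $N$ and $W\kappa$ are necessary for every shape. The proof adapts three known devices: a direct sum over components \cite{lan}, a shift as the hard contraction \cite{park}, and random directions hidden by a threshold \cite{ws}.

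\begin{theorem}\label{th:lower}
Fix a shape with arbitrary weights, $\kappa>1$ and $\varepsilon\in(0,1)$. Consider the instances that satisfy Assumption~\ref{as:ne} and for which $T$ is a $(1-1/\kappa)$-contraction with $\|z^*\|\le1$. Suppose that in every dimension some randomized algorithm, on each such instance, makes at most $Q$ calls in expectation and returns $\hat z$ with $\EE\|\hat z-z^*\|^2\le\varepsilon^2$. Then
\[
Q\ge\max\Big\{(1-\varepsilon^2)N,\ W(\kappa-1)\ln\frac1\varepsilon\Big\}.
\]
\end{theorem}
\begin{proof}
Put $\rho=1-1/\kappa$. Fix $\delta>0$ and numbers $R_v\ge0$, $v\in\cL$, with $\sum_vR_v^2=1$. The parameters $m$, $\eta$ and $d'$ are chosen below, in this order.

\emph{The instance.} Split $\R^d$ into $N$ blocks of dimension $d'$, one for each leaf. In block $v$, choose a uniformly random orthonormal system $f_{v,1},\dots,f_{v,m}$, independently for different $v$. Let $\Pi$ be the projection onto the unit ball, and let $\phi(t)=\operatorname{sign}(t)(|t|-\eta)_+$. The map
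\begin{equation}\label{eq:shift}
H_v(x)=\gamma_vf_{v,1}+\sum_{j=1}^{m-1}\phi(\la f_{v,j},\Pi x\ra)f_{v,j+1}
\end{equation}
is nonexpansive for any constant $\gamma_v$. Leaf $v$ applies $H_v$ to block $v$ and leaves the other blocks unchanged. In addition, the leaves that receive the input of the root directly begin by multiplying it by $\rho$.

Apart from this initial scaling, a subexpression that does not contain $v$ is the identity on block $v$. Hence block $v$ of $T(z)$ equals
\[
(1-p_v)\rho z_v+p_vH_v(\rho z_v),
\]
and $T$ is a $\rho$-contraction. Put
\[
\theta_v=\frac{\rho p_v}{1-\rho+\rho p_v}=\Big(1+\frac1{p_v(\kappa-1)}\Big)^{-1},\qquad
\gamma_v=\frac{\rho}{\theta_v}R_v\sqrt{1-\theta_v^2}.
\]
The fixed point has blocks $z_v^*=\sum_jc_{v,j}f_{v,j}$, where
\[
c_{v,1}=R_v\sqrt{1-\theta_v^2},\qquad c_{v,j+1}=\frac{\theta_v}{\rho}\phi(\rho c_{v,j}).
\]
Indeed, $0\le c_{v,j}\le\theta_v^{j-1}c_{v,1}$, so $\|z_v^*\|\le R_v$ and $\Pi$ has no effect. In particular $\|z^*\|\le1$. As $\eta\to0$, we have $c_{v,j}\to\theta_v^{j-1}c_{v,1}$. We can therefore take $m$ large and then $\eta$ small so that
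\begin{equation}\label{eq:tail}
\sum_{t<j\le m}(c_{v,j}-\eta)_+^2\ge R_v^2\theta_v^{2t}-\delta/N\qquad\text{for all }v\text{ and all integers }t\ge0 .
\end{equation}

\emph{Each call reveals at most one direction.} Projecting the output if necessary, we may assume $\|\hat z\|\le1$. By Markov's inequality, the algorithm makes more than $Q'=\lceil Q/\delta\rceil$ calls with probability at most $\delta$.

Run it for at most $Q'$ calls against a modified oracle. This oracle answers the $t$-th call to $v$ with the sum in \eqref{eq:shift} restricted to $j<t$, so it uses only the $f_{v,j}$ with $j\le t$. Condition on the random seed and on the directions used so far. Each unused direction is then uniform on the unit sphere of a subspace of dimension at least $d'-m$. By Chebyshev's inequality, its inner product with a given vector of norm at most one exceeds $\eta$ in absolute value with probability at most $1/(\eta^2(d'-m))$.

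Apply this to the vector $\Pi x$ in each call and to each block of the output. There are at most $(Q'+N)m$ inner products. For large $d'$, all of them are at most $\eta$ in absolute value with probability at least $1-\delta$. On this event the modified answers are the true answers.

Let $Q_v$ be the number of calls to $v$ in the true run. With probability at least $1-2\delta$, we have $|\la f_{v,j},\hat z_v\ra|\le\eta$ for all $v$ and all $j>Q_v$. By \eqref{eq:tail},
\[
\varepsilon^2\ge\EE\sum_vR_v^2\theta_v^{2Q_v}-3\delta .
\]

\emph{Choice of $R_v$.} For $R_v^2=1/N$, the leaves that are never called contribute at least $1-Q/N$ to this expectation. For $R_v^2=p_v/W$, use $\theta_v\ge\exp(-1/(p_v(\kappa-1)))$ and Jensen's inequality. The expectation is then at least $\exp(-2Q/(W(\kappa-1)))$. Letting $\delta\to0$ proves both bounds.
\qed
\end{proof}

For uniform averages, $\kappa\ge2$ and $\varepsilon\le1/2$, Corollary~\ref{cor:main} is thus optimal up to its logarithmic factor. It is optimal up to an absolute constant when, in addition, $N\le W\kappa$ and $\varepsilon\le1/\kappa$.

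The analyses of SARAH and SVRG rely on a cheap unbiased estimator of $T(z)-T(z')$ with variance $\cO(\|z-z'\|^2)$. For deep expressions there may be none. The proof uses secret sharing along a formula \cite{bl} and the counting argument behind order shattering \cite{ars}.

\begin{theorem}\label{th:est}
For each $D\ge1$ there are a shape with uniform averages, $N=2^{D+1}-1$ and $W=D+1$, a dimension $d$, and a unit vector $z\in\R^d$ with the following property. Suppose that a randomized procedure is given the inputs and outputs of all nodes in the evaluation of $T(0)$. Suppose that, for all nonexpansive leaves, it returns an unbiased estimate of $T(z)$ with variance at most $V\ge1$, using at most $C$ calls in expectation. Then
\[
CV\ge\frac{(5/4)^D}{32(D+1)}=\Omega(N^{0.32}).
\]
\end{theorem}
\begin{proof}
Since $\sum_k\binom Dk4^{-k}=(5/4)^D$, we can choose $k$ so that $d=\binom Dk$ satisfies $d\,4^{-k}\ge(5/4)^D/(D+1)$. Index the coordinates of $\R^d$ by the $k$-subsets $P$ of $[D]$, and fix any unit vector $z$.

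\emph{The instance.} For a binary word $\omega$ of length $j-1<D$, put
\[
T_\omega=A_j\circ\tfrac12(T_{\omega0}+T_{\omega1}).
\]
The leaves are the copies of the maps $A_j$ and the \emph{bottom} maps $T_\omega$ with $|\omega|=D$. The root is $T=T_\emptyset$. This shape has the stated $N$ and $W$.

Independently for each $P$, generate bits $b_{P,\omega}$ from the root downwards. The root bit is uniform. Let $|\omega|=j-1$. If $j\notin P$, both children copy $b_{P,\omega}$. If $j\in P$, they receive a fresh uniformly random pair of bits whose sum modulo $2$ is $b_{P,\omega}$.

Define the bottom maps by $T_\omega(x)=d^{-1/2}\la z,x\ra(b_{P,\omega})_P$. Put
\[
\alpha_{P,j}=d^{-1/2}\,2^{-|P\cap\{j+1,\dots,D\}|}.
\]
Let $A_j$ act on coordinate $P$ by $t\mapsto\min\{t,\alpha_{P,j}-t\}$ if $j\in P$, and as the identity otherwise. All leaves are nonexpansive, and only the bottom maps are random. All values in the evaluation of $T(0)$ are zero, so they reveal nothing.

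By induction from the bottom, coordinate $P$ of $T_\omega(z)$ is $\alpha_{P,|\omega|}b_{P,\omega}$. Thus
\[
T(z)=d^{-1/2}\,2^{-k}(b_{P,\emptyset})_P .
\]

\emph{What the calls reveal.} Fix a set $U$ of bottom maps. We define families $\cS_\omega$ of subsets of $\{|\omega|+1,\dots,D\}$. At the bottom, $\cS_\omega=\{\emptyset\}$ if $\omega\in U$, and $\cS_\omega$ is empty otherwise. For $|\omega|=j-1$, put
\[
\cS_\omega=\cS_{\omega0}\cup\cS_{\omega1}\cup\big\{P'\cup\{j\}:P'\in\cS_{\omega0}\cap\cS_{\omega1}\big\}.
\]
Then $|\cS_\omega|=|\cS_{\omega0}|+|\cS_{\omega1}|$, so $|\cS_\emptyset|=|U|$.

Fix $P$. Call $\omega$ \emph{hidden} if the conditional law, given $b_{P,\omega}$, of the $P$-bits at the members of $U$ in the subtree of $\omega$ does not depend on $b_{P,\omega}$. We claim that $\omega$ is hidden whenever $P\cap\{|\omega|+1,\dots,D\}\notin\cS_\omega$. This is clear at the bottom. Let $|\omega|=j-1$ and argue by induction.
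\begin{itemize}
\item If $j\notin P$, both children are hidden. Their subtrees are conditionally independent, so $\omega$ is hidden.
\item If $j\in P$, at least one child is hidden. The bit of the other child is uniform for either value of $b_{P,\omega}$, so again $\omega$ is hidden.
\end{itemize}

Now consider any adaptive procedure, and let each call to a bottom map reveal all the bits of that map. For a fixed seed, a complete transcript is the event that the bits at some set $U$ take prescribed values. Given the transcript, at least $d-|U|$ root bits are therefore still uniform. Each of them contributes at least $4^{-k}/(4d)$ to the mean squared error. So a procedure with at most $d/2$ expected calls has mean squared error at least $4^{-k}/8$ on the random instance.

\emph{Conclusion.} If $C\le d/2$, average $t=\lfloor d/(2C)\rfloor\ge d/(4C)$ independent runs of the unbiased estimator. This gives $V/t\ge4^{-k}/8$, and hence $CV\ge d\,4^{-k}/32$. If $C>d/2$, the same inequality follows from $V\ge1$. Finally, $\log_2(5/4)>0.32$.
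\qed
\end{proof}

On this shape with $\kappa\ge N$, one iteration of Algorithm~\ref{alg} makes $\cO(\log N)$ calls in expectation, and $\cO(\kappa)$ iterations halve its potential. One unbiased estimate of bounded variance would already cost $\Omega(N^{0.32})$ calls.

\section{Examples}

We report no numerical experiments. Instead we evaluate the bounds on three families. The logarithmic factor of Corollary~\ref{cor:main} is omitted throughout.

\textbf{Coupled sums.} For \eqref{eq:two} the cost is $nm+\kappa$, compared with $nm+m\kappa$ for SARAH on the outer sum. For the binary tree of Theorem~\ref{th:est} the cost is $N+\kappa\log N$. There, sampling only the outermost average still costs order $N\kappa$.

\textbf{Local methods.} Suppose that client $i\in[n]$ holds a $\mu$-strongly monotone operator $G_i=\frac1m\sum_jG_{ij}$, where each $G_{ij}$ is $\ell$-cocoercive. Taking $H$ local steps and then averaging defines
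\[
T=\frac1n\sum_{i=1}^n\Big(\frac1m\sum_{j=1}^m\big(I-\tfrac1\ell G_{ij}\big)\Big)^{H},
\]
where the power denotes composition. The local method converges to the fixed point of $T$ \cite{local}, which in general differs from the root of $\sum_iG_i$. Each local step is $\sqrt{1-\mu/\ell}$-Lipschitz, so we may take $\kappa=1+2\ell/(\mu H)$. Here $N=nmH$ and $W=H$. The fixed point therefore costs $nmH+\ell/\mu$ evaluations, compared with $nmH+m\ell/\mu$ for SARAH on the outer sum. We count evaluations here, not communication.

\textbf{Sums of Lipschitz maps.} Let $T$ be built from Lipschitz maps by sums and compositions. Assign to a sum the sum of the Lipschitz constants, and to a composition their product. Suppose that the resulting constant $L$ of $T$ is less than one. Rescaling the inputs and outputs of the leaves turns each sum into a weighted average of nonexpansive maps. Thus the weighted case of Corollary~\ref{cor:main} applies, with $\kappa=1/(1-L)$, to every contraction certified by these two rules.

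Two limitations remain. We do not know whether the factor $\min\{D,\log2\kappa\}$ is necessary for non-uniform weights. Also, Algorithm~\ref{alg} stores $\cO(N)$ vectors, whereas SARAH for a single average stores $\cO(1)$.

\begin{thebibliography}{99}
\bibitem{ars} Anstee, R.P., R\'onyai, L., Sali, A.: Shattering news. Graphs and Combinatorics 18 (2002)
\bibitem{bl} Benaloh, J., Leichter, J.: Generalized secret sharing and monotone functions. In: CRYPTO (1988)
\bibitem{source} Beznosikov, A., Gasnikov, A.: SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. arXiv:2210.05994 (2022)
\bibitem{sgda} Beznosikov, A., Gorbunov, E., Berard, H., Loizou, N.: Stochastic gradient descent-ascent: unified theory and new efficient methods. In: AISTATS (2023)
\bibitem{blanchet} Blanchet, J., Goldfarb, D., Iyengar, G., Li, F., Zhou, C.: Unbiased simulation for optimizing stochastic function compositions. arXiv preprint (2017)
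\bibitem{cai} Cai, X., Alacaoglu, A., Diakonikolas, J.: Variance reduced Halpern iteration for finite-sum monotone inclusions. arXiv:2310.02987 (2023)
\bibitem{censor} Censor, Y., Elfving, T., Herman, G.T.: Averaging strings of sequential iterations for convex feasibility problems. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications (2001)
\bibitem{cg} Combettes, P.L., Glaudin, L.E.: Solving composite fixed point problems with block updates. Advances in Nonlinear Analysis 10 (2021)
\bibitem{davis} Davis, D.: Variance reduction for root-finding problems. Mathematical Programming 197 (2023)
\bibitem{saga} Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: NeurIPS (2014)
\bibitem{hofmann} Hofmann, T., Lucchi, A., Lacoste-Julien, S., McWilliams, B.: Variance reduced stochastic gradient descent with neighbors. In: NeurIPS (2015)
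\bibitem{hu} Hu, B., Wright, S., Lessard, L.: Dissipativity theory for accelerating stochastic variance reduction. In: ICML (2018)
\bibitem{lan} Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Mathematical Programming 171 (2018)
\bibitem{lian} Lian, X., Wang, M., Liu, J.: Finite-sum composition optimization via variance reduced gradient descent. In: AISTATS (2017)
\bibitem{local} Malinovsky, G., Kovalev, D., Gasanov, E., Condat, L., Richt\'arik, P.: From local SGD to local fixed-point methods for federated learning. In: ICML (2020)
\bibitem{diana} Mishchenko, K., Gorbunov, E., Tak\'a\v{c}, M., Richt\'arik, P.: Distributed learning with compressed gradient differences. arXiv:1901.09269 (2019)
\bibitem{proxskip} Mishchenko, K., Malinovsky, G., Stich, S., Richt\'arik, P.: ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In: ICML (2022)
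\bibitem{sarah} Nguyen, L.M., Liu, J., Scheinberg, K., Tak\'a\v{c}, M.: SARAH: a novel method for machine learning problems using stochastic recursive gradient. In: ICML (2017)
\bibitem{park} Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: ICML (2022)
\bibitem{reich} Reich, S., Zalas, R.: A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space. Numerical Algorithms 72 (2016)
\bibitem{rock} Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization 14 (1976)
\bibitem{syed} Syed, Y., Wang, G.: Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In: ICML (2023)
\bibitem{fcco} Wang, B., Yang, T.: Finite-sum coupled compositional stochastic optimization: theory and applications. In: ICML (2022)
\bibitem{willems} Willems, J.C.: Dissipative dynamical systems, part I: general theory. Archive for Rational Mechanics and Analysis 45 (1972)
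\bibitem{ws} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)
\bibitem{zx} Zhang, J., Xiao, L.: Multilevel composite stochastic optimization via nested variance reduction. SIAM Journal on Optimization 31 (2021)
\bibitem{zhou} Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
\end{thebibliography}

\end{document}
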